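# Doubly Exponential Branching in the Primal-Dual Simplex Method for Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the branching tree of the multiobjective primal-dual simplex algorithm of Ehrgott, Puerto and Rodríguez-Chía can be when the algorithm is run as stated, without optional pruning. For nondegenerate problems with $n$ variables the worst case is $2^{2^{\Theta(n)}}$ nodes. It occurs with two objectives, a totally unimodular matrix and a single efficient point. Deciding whether a given column ever appears in a restricted primal is NEXPTIME-complete for two objectives and EXPTIME-complete for one. For nondegenerate problems the tree is only singly exponential if artificial variables are discarded once they vanish, or if the constraints are flow conservation equations.

**Keywords** Multiobjective linear programming · Primal-dual simplex algorithm · Worst-case complexity

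## 1 Introduction

The primal-dual method of Dantzig, Ford and Fulkerson [1] underlies many algorithms of network optimization (see, e.g., [2]). Ehrgott, Puerto and Rodríguez-Chía [3] extended it to multiobjective linear programs (MOLP). Their algorithm treats all weighted sums of the objectives at once and splits the weight space whenever the outcome of a ratio test depends on the weight. They proved that the resulting tree is finite. They also remarked that it may have exponentially many nodes, and attributed this to the possible size of the efficient set.

Exponential lower bounds are indeed classical. Zadeh [4] gave one for the number of iterations of minimum cost flow algorithms, Murty [5] for parametric linear programming, and Ruhe [6] for bicriteria flows. On the other hand, the efficient extreme points of a biobjective linear program can be listed with polynomial delay in polynomial space [7].

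More recent work asks how hard it is to predict an algorithm. Disser and Skutella [8] showed that the simplex method solves NP-hard problems along its path. Adler, Papadimitriou and Rubinstein [9] constructed a pivoting rule whose path is PSPACE-complete to predict, and Fearnley and Savani [10] proved PSPACE-completeness for Dantzig's rule. Disser and Mosis [11] carried this over to Wolfe's method. For such pivoting rules PSPACE is also an upper bound, because a basis describes the current state. The primal-dual method is expressly left outside the framework of [9].

In this paper we ask whether the tree of [3] is *at most* exponential. An algorithm that visits each basis at most once would have this property. However, the dual iterates of the primal-dual method need not be basic solutions, so they can retain information about the whole preceding run.

We show that the answer is negative. With two objectives, a totally unimodular matrix of order $O(N)$ and a single efficient point, the tree can have $2^{2^N}$ leaves. This is the largest possible order, up to the constant in the upper exponent. The examples are nondegenerate, so the result does not depend on how the restricted problems are solved. The same construction shows that the iterates can need exponentially many digits, and that predicting the restricted primals is EXPTIME-complete for one objective and NEXPTIME-complete for two. We know of no earlier lower bounds for this method beyond the singly exponential ones.

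These results concern the method as formulated in [2, 3], where every restricted primal contains all artificial variables. Discarding artificial variables that have left the basis is a classical device [12]. We prove that it removes the second exponential, and that it is not needed for flow conservation equations.

Some ingredients have precedents. Our clock follows the doubling idea of [4, 8], and a clock drives the iteration of a Boolean circuit in [10]. The simulation of machines by piecewise linear maps and by piecewise constant vector fields goes back to [13–15], and we use the stack encoding of [14]. The new step is to make the primal-dual method store and update real numbers exactly, using only difference constraints.

## 2 The Branching Tree

Let $A\in\mathbb Q^{m\times n}$ have columns $a_j$, and let $b\ge 0$ and $c^1,\dots,c^k$ be rational. We study

$$\text{(MOLP)}\qquad \min\ \big((c^1)^Tx,\dots,(c^k)^Tx\big)\quad\text{s.t.}\quad Ax=b,\ x\ge0 .$$

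An *efficient point* is the objective vector of a Pareto optimal solution. For $\lambda$ in the weight space $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=1\}$, put $c(\lambda)=\sum_i\lambda_ic^i$.

The algorithm starts from a vector $u^0$ with $A^Tu^0\le c(\lambda)$ for all $\lambda\in\Lambda$. Replacing each $c^i$ by $c^i-A^Tu^0$ translates the iterates and shifts the objectives by a constant on the feasible set. Unless another starting point is named, we therefore take $c^i\ge0$ and $u^0=0$.

For a set $Q$ of columns, the restricted primal and its dual are

$$\begin{array}{lll}
\mathrm{RP}(Q):&\min\ \mathbf 1^Ty&\text{s.t. } Ax+y=b,\quad x,y\ge0,\quad x_j=0\ (j\notin Q),\\
\mathrm{DRP}(Q):&\max\ b^Tw&\text{s.t. } a_j^Tw\le0\ (j\in Q),\quad w\le\mathbf 1 .
\end{array}$$

We call the problem *nondegenerate* if $b$ is not a linear combination of fewer than $m$ columns of $(A,I)$, and we assume this unless stated otherwise. The support of every feasible $(x,y)$ then contains a basis. By complementary slackness, $\mathrm{DRP}(Q)$ has a unique optimal solution $w(Q)$.

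The *run* for a weight $\lambda$ is defined as follows. Given $u^s$, let $Q_s=\{j:a_j^Tu^s=c_j(\lambda)\}$ and $w^s=w(Q_s)$. If $w^s=0$, the restricted primal has value zero and yields an optimal solution. If $w^s\neq0$ and $A^Tw^s\le0$, the problem is infeasible. In all other cases,

$$u^{s+1}=u^s+\varepsilon_sw^s,\qquad \varepsilon_s=\min\left\{\frac{c_j(\lambda)-a_j^Tu^s}{a_j^Tw^s}:a_j^Tw^s>0\right\}>0. \tag{1}$$

We regard $t_s=\varepsilon_0+\dots+\varepsilon_{s-1}$ as the time at which $u^s$ is reached, and interpolate linearly between iterates.

Algorithm 3.1 of [3] performs all runs simultaneously. A *node* of its tree is a nonempty set consisting of all weights whose runs begin with a given sequence $Q_0,\dots,Q_s$. Every $j\in Q_{i+1}\setminus Q_i$ attains the minimum in step $i$. Hence $u^0,\dots,u^s$ are affine in $\lambda$ on the node, and the node is convex (cf. [3, Lemmas 3.1 and 3.4]). Implementations may differ in their treatment of weights on the boundary of a node. Our lower bounds do not depend on this.

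**Lemma 2.1** *Every run has at most $2^n$ iterates, and the tree has at most $2^{n2^n}$ leaves. At each node, the encoding length of the affine functions $u^s(\lambda)$ is at most $2^n$ times a polynomial in the input length.*

*Proof* Let $(x,y)$ be optimal for $\mathrm{RP}(Q_s)$. If $x_j>0$, then $a_j^Tw^s=0$ and so $j\in Q_{s+1}$. Thus $(x,y)$ is feasible for $\mathrm{RP}(Q_{s+1})$. If it were optimal there, its support would force $w^{s+1}=w^s$. This is impossible, because $Q_{s+1}$ contains a column with $a_j^Tw^s>0$.

The optimal values therefore decrease strictly, and the sets $Q_s$ are distinct. This gives the first two bounds. For the third, each step (1) applies to $(u,\lambda)$ a linear map of polynomial encoding length, and fewer than $2^n$ such maps are composed. □

## 3 Iterating a Piecewise Linear Map with the Primal-Dual Algorithm

Our instances are described by potentials on a graph. Take vertices $0,1,\dots,m$, and give each $v\ge1$ a parent $\pi(v)<v$ and a sign $\sigma_v\in\{1,-1\}$. Dual vectors $u$ correspond bijectively to potentials $p$ through

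$$p_0=0,\qquad u_v=\sigma_v\,(p_v-p_{\pi(v)}).$$

An *arc* is a constraint $p_j-p_i\le c$. Written in terms of $u$, it provides a column of $A$ with cost $c$. This column is the signed incidence vector of the tree path from $i$ to $j$. Hence $A$ is a network matrix, and in particular it is totally unimodular [16, Sect. 19.3]. We define $b$ by the identity

$$b^Tu=\sum_{v=1}^m\sigma_v2^{m-v}p_v. \tag{2}$$

In these coordinates a feasible solution of $\mathrm{DRP}(Q)$ is a *velocity* $q$ with $q_0=0$ and

$$\sigma_v(q_v-q_{\pi(v)})\le1\quad(v\ge1),\qquad q_j\le q_i\quad\text{for each arc } p_j-p_i\le c\text{ in }Q. \tag{3}$$

We call the first group of inequalities the *speed limits*. Velocities are compared by the lexicographic order of $(\sigma_1q_1,\dots,\sigma_mq_m)$. A largest solution of (3) exists, since $q=0$ is feasible and each speed limit bounds $\sigma_vq_v$ in terms of an earlier coordinate.

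**Lemma 3.1** *We have $b>0$, and the problem is nondegenerate. For every $Q$, the optimal solution of $\mathrm{DRP}(Q)$ is the lexicographically largest solution of* (3).

*Proof* By (2), $b_v=\sigma_v\sum_i\sigma_i2^{m-i}$, where $i$ ranges over $v$ and its descendants. The term $i=v$ outweighs all the others, so $b_v>0$.

Fewer than $m$ columns of $(A,I)$ correspond to fewer than $m$ edges on the $m+1$ vertices. These edges leave a connected component $S$ with $0\notin S$. The potential $\mathbf 1_S$ gives a vector $u$ orthogonal to all these columns, whereas $b^Tu\ne0$ by (2). This proves nondegeneracy.

Let $q^*$ be the largest solution of (3), let $q$ be any solution, and put $\Delta=q-q^*$. Then

$$\Delta=\int_0^\infty\big(\mathbf 1_{\{\Delta>\zeta\}}-\mathbf 1_{\{\Delta<-\zeta\}}\big)\,d\zeta .$$

Let $e$ be one of the vectors $\mathbf 1_{\{\Delta>\zeta\}}$ or $-\mathbf 1_{\{\Delta<-\zeta\}}$. Each inequality in (3) is an upper bound on a difference $q_j-q_i$. If it is tight at $q^*$, then $\Delta_j\le\Delta_i$ and hence $e_j\le e_i$. Since also $e_0=0$, the vector $q^*+\varepsilon e$ satisfies (3) for small $\varepsilon>0$.

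If $e\neq0$, the maximality of $q^*$ implies $\sigma_ve_v=-1$ at the first nonzero entry. Thus $\sum_v\sigma_v2^{m-v}e_v<0$. Integrating over $\zeta$ shows that $q$ is no better than $q^*$. □

The next lemma allows us to write down a trajectory first and verify it afterwards.

**Lemma 3.2** *Suppose that the primal problem is feasible. Let $p(t)$, $0\le t\le T$, be a continuous, piecewise linear path of feasible potentials. Assume that for each $t<T$ its right derivative is nonzero and is the largest solution of* (3) *for the arcs tight at $p(t)$. Then the run started at $p(0)$ coincides with $p$ on $[0,T]$. Moreover, the first time at which any given arc is tight is one of the times $t_s$.*

*Proof* Suppose that $p(t_s)$ is the iterate $u^s$ and that $t_s<T$. By the assumptions the run does not stop there.

At an interior point of the segment from $u^s$ to $u^{s+1}$, the tight set is $\{j\in Q_s:a_j^Tw^s=0\}$. Deleting constraints that are slack at $w^s$ leaves $w^s$ optimal, and the optimum is unique. Hence the piecewise linear path $p$ follows this segment with velocity $w^s$ until time $\min\{t_{s+1},T\}$. The first claim follows by induction. The second holds because the tight set inside the segment is contained in $Q_s$. □

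We next describe the computations to be simulated. A *program* has registers $X_1,\dots,X_L$, $L\ge2$, with given initial values. A *round* executes, for $\ell=1,\dots,L$ in this order, an instruction

$$X_\ell:=\min_{(i,\gamma)\in E_\ell}(X_i+\gamma)-\tfrac12X_{\varphi(\ell)}. \tag{4}$$

Here $E_\ell$ is a finite nonempty set of pairs consisting of an index $i\ne\ell$ and a constant $\gamma$, and $\varphi(\ell)\ne\ell$. Rounds are numbered $\rho=0,1,\dots$. The *input* $\xi\in[0,1]$ is used once, as an additional term of the minimum in the first instruction of round $0$. The program is *normalized* if all constants $\gamma$, all register values and all terms $X_i+\gamma$ that occur lie in $[-1,1]$.

Call $F:[0,1]^d\to[0,1]^d$ a *dyadic map* if it is built from finitely many minima, maxima and affine functions with dyadic rational coefficients. We write $F^\rho$ for its $\rho$th iterate.

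**Lemma 3.3** *For each dyadic map $F$ there are a program and a dyadic number $\eta\in(0,1]$ with the following properties. Let $z=(\lambda,z_2,\dots,z_d)\in[0,1]^d$. Use the input $\xi=\eta\lambda$, give the last $d$ registers the initial values $\eta,\eta z_2,\dots,\eta z_d$, and give all others the initial value $0$. Then the program is normalized, and round $\rho$ sets*

$$X_i=\eta F^\rho(z)_i,\qquad X_{L-d+i}=\eta F^{\rho+1}(z)_i\qquad(i=1,\dots,d).$$

*Furthermore, each $i\le d$ equals $\varphi(\ell)$ for some $\ell>d$.*

*Proof* First take $\eta=1$ and ignore normalization. Write $Z$ for $X_{d+2}$. The first instructions are

$$X_i:=X_{L-d+i}-\tfrac12Z\quad(i\le d),\qquad X_{d+1}:=X_1-\tfrac12X_1,\qquad Z:=X_{d+1}-\tfrac12X_1 .$$

Thus $Z$ is always zero. Registers $1,\dots,d$ receive $z$ in round $0$, and the contents of the last $d$ registers in later rounds.

Each further instruction writes to a new register and reads earlier ones. For register values $\alpha,\beta$ we obtain successively

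$$\alpha-\beta=(\alpha-\tfrac12\beta)-\tfrac12\beta,\qquad-\beta=Z-\beta,\qquad\alpha+\beta=\alpha-(-\beta),\qquad\tfrac12\beta=Z-\tfrac12(-\beta).$$

Constants, minima and copies are instances of (4) with $\varphi(\ell)=d+2$, and maxima follow by negation. So we can evaluate $F$, insert the unused instructions $X_\ell:=Z-\frac12X_i$ for $i\le d$, and copy the result to the last $d$ registers.

Every quantity that occurs is an initial value or one of finitely many continuous functions of $F^\rho(z)\in[0,1]^d$. These quantities are therefore bounded uniformly in $z$ and $\rho$. Multiplying the constants, the initial values and the input by a small power $\eta$ of $\frac12$ multiplies all of them by $\eta$. □

Fix such a program and an integer $N\ge1$. Put

$$R=2^N,\qquad P=2L,\qquad T=RP,\qquad H=3P,\qquad K=13L .$$

Instruction $\ell$ of round $\rho<R$ will be executed in the *window* $[\rho P+2\ell-2,\ \rho P+2\ell]$. In this window we use the local time $\theta=t-(\rho P+2\ell-1)\in[-1,1]$. We now build a graph together with a prescribed trajectory $p(t)$ on $[0,T]$. Vertices are numbered in order of creation, and we also write $p[v]$ for $p_v$.

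The first vertices form the *clock*. We start with vertices $\tau_\kappa$, $-K\le\kappa\le K$, in order of increasing $|\kappa|$, where $\tau_0$ is vertex $0$. For $\kappa\neq0$ the sign of $\tau_\kappa$ is $\operatorname{sgn}\kappa$ and its parent is $\tau_{\kappa-\operatorname{sgn}\kappa}$. We prescribe $p[\tau_\kappa]=\kappa t$ and add the *stopping arc* $u_{\tau_\kappa}\le T$.

The remaining clock vertices are gates. Each gate $v$ has a finite nonempty list of pairs $(i,\gamma)$, where $i$ is an earlier vertex.

- A *minimum gate* has sign $1$, parent $\tau_K$ and arcs $p_v\le p_i+\gamma$. We prescribe $p_v=\min(p_i+\gamma)$.
- A *maximum gate* has sign $-1$, parent $\tau_{-K}$ and arcs $p_v\ge p_i+\gamma$. We prescribe $p_v=\max(p_i+\gamma)$.

All prescribed slopes lie in $[-K,K]$. The clock thus satisfies its speed limits as well as its arcs.

**Lemma 3.4** *For each $\ell$, $O(N)$ gates suffice to produce a vertex $h_\ell$ whose prescribed potential is $\min\{K(1-|\theta|),H-\theta\}$ in the windows of instruction $\ell$, and zero at all other times.*

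*Proof* Let $\delta(t)$ be the distance from $t$ to $P\mathbb Z$. For an integer $a\in[0,P]$ put

$$f_0=t-a+P,\qquad f_{i+1}=|f_i-2^{N-i}P|\quad(0\le i\le N).$$

By induction, $0\le f_i\le2^{N+1-i}P$ and $\delta(f_i)=\delta(t-a)$ for $t\in[0,T]$. Hence $\delta(t-a)=P/2-|f_{N+1}-P/2|$.

From two vertices with potentials $\pm f$, one maximum gate and one minimum gate produce $\pm|f-\gamma|$ for any constant $\gamma$. Starting from $\tau_{\pm\kappa}$, we therefore obtain $\pm\kappa\delta(t-a)$ with $O(N)$ gates. Two more gates give

$$p[h_\ell]=\max\big\{0,\ \min\{K-K\delta(t-2\ell+1),\ H+1-\delta(t-2\ell+2)\}\big\}.$$

In a window of $\ell$ the two distances are $|\theta|$ and $\theta+1$, because $P\ge4$. Outside these windows the first distance is at least $1$. □

After the clock we create two vertices of sign $1$ for each register: a vertex $g_\ell$ with parent $\tau_K$, and a vertex $r_\ell$ with parent $g_\ell$. For $i\ne\ell$ let $D_{i\ell}\in\{2,4,\dots,P-2\}$ be congruent to $2(\ell-i)$ modulo $P$. We add the arcs

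$$p[g_\ell]\le p[h_\ell], \tag{5a}$$
$$p[g_\ell]\le p[r_{\varphi(\ell)}]+H-D_{\varphi(\ell)\ell}, \tag{5b}$$
$$p[r_\ell]\le p[r_i]+H-D_{i\ell}+\gamma,\qquad(i,\gamma)\in E_\ell, \tag{5c}$$
$$p[r_1]\le p[\tau_1]+H-1+\xi, \tag{5d}$$
$$p[r_\ell]\le H+3. \tag{5e}$$

Only (5d) depends on the input. Let $c^1$ and $c^2$ be the cost vectors for $\xi=\eta$ and $\xi=0$. The weight $(\lambda,1-\lambda)$, which we identify with $\lambda\in[0,1]$, then gives $\xi=\eta\lambda$.

The mechanism is as follows. Once per round $g_\ell$ rises and presses $r_\ell$ against the bounds (5c). When $g_\ell$ falls again, the speed limit of $r_\ell$ prevents it from regaining the lost distance. The difference $p[r_\ell]-p[g_\ell]$ therefore records how high $g_\ell$ rose.

To make this precise, say that register $\ell$ *rests* outside its windows. While it rests, we prescribe

$$p[g_\ell]=0,\qquad p[r_\ell]=X_\ell+\alpha_\ell(t). \tag{6}$$

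Here $X_\ell$ is the current value in the program, and $\alpha_\ell(t)\in[1,P-1]$ is the time since the midpoint of the last window of $\ell$. Before the first window, we measure from a fictitious round $-1$.

In a window of $\ell$, let $X$ be the old value of $X_\ell$, let $U=X_{\varphi(\ell)}$, and let $Y$ be the minimum in (4), including the input where it applies. Put

$$G(\theta)=\min\{K(1-|\theta|),\ H-\theta,\ H+U+\theta\},\qquad G^*(\theta)=\max_{-1\le\theta'\le\theta}G(\theta'),$$

and prescribe

$$p[g_\ell]=G(\theta),\qquad p[r_\ell]=G(\theta)+\theta+\mu(\theta),\qquad\mu(\theta)=\min\{X+P,\ H+Y-G^*(\theta)\}. \tag{7}$$

**Lemma 3.5** *The prescribed trajectory is continuous and piecewise linear, and it satisfies all arcs and speed limits. The point $p(0)$ does not depend on $\lambda$.*

*Proof* We have $G\ge0$ and $G(\pm1)=0$. The last two terms defining $G$ meet at $\theta=-U/2$, where the first term is at least $K/2\ge H+\frac12$. Hence

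$$\max G=H+U/2. \tag{8}$$

Since $H=3P\geq12$ and the program is normalized, it follows that

$$\mu(-1)=X+P,\qquad\mu(1)=Y-U/2 .$$

The second number is the new value of $X_\ell$. So (7) agrees with (6) at both ends of the window. In particular, $p(0)$ is given by the clock and by (6) with the initial values, and these do not involve $\lambda$.

The function $\mu$ is piecewise linear and nonincreasing, and the slopes of $G$ lie in $[-K,K]$. Thus the speed limits of $g_\ell$ and $r_\ell$ hold.

In a window of $\ell$, every other register $i$ rests and has $p[r_i]=X_i+D_{i\ell}+\theta$. Therefore (5a) and (5b) together say that $p[g_\ell]\le G(\theta)$. For $\ell=1$, the right-hand side of (5d) is $H+\theta+\xi+\rho P$, which is redundant when $\rho\ge1$. So (5c), together with (5d) if $\ell=1$, says exactly that

$$p[r_\ell]\le H+Y+\theta. \tag{9}$$

This holds because $G\le G^*$, and it implies (5e).

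Finally, $\mu\ge\mu(1)\ge-1$, so $p[r_i]\ge-2$ for all $i$ at all times. The right-hand sides of (5b)–(5e) are therefore always at least $2P-1$. For a resting register the left-hand sides are at most $P$, and (5a) holds with equality. □

**Theorem 3.1** *The biobjective problem constructed above is feasible and nondegenerate, and it has a single efficient point. For every $\lambda\in[0,1]$, the run started at $p(0)$ follows the prescribed trajectory on $[0,T]$. The point $p(T)$ is an iterate, and the clock does not move after time $T$. These statements remain true if we add an arc, independent of $\lambda$, that all the prescribed trajectories satisfy.*

*Proof* Nondegeneracy follows from Lemma 3.1. We divide the rest into three parts.

(i) *The problem is feasible.* Let $Q$ contain all arcs. Each vertex $v\ge1$ has an arc that implies $\sigma_vq_v\le0$ once all earlier coordinates of $q$ vanish: a stopping arc, a gate arc, (5a) or (5e). So $q=0$ is the largest solution of (3), and $\mathrm{RP}(Q)$ has value zero.

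(ii) *The run follows $p$.* Fix $t<T$, and let $q^*$ be the right derivative of $p$ at $t$. By Lemma 3.5 it satisfies (3) for the arcs tight at $p(t)$, and $q^*[\tau_1]=1$. Choose an interval $J=[t,t+\varepsilon]$ inside a single window, say of instruction $\ell$, on which all the functions introduced above are linear. Suppose that a solution $q$ of (3) is lexicographically larger than $q^*$.

Let $v$ be a clock vertex such that $q$ and $q^*$ agree on all earlier vertices. If $v=\tau_\kappa$, its speed limit is tight for $q^*$. If $v$ is a gate, one of its defining arcs is tight throughout $J$. In both cases $\sigma_vq_v\le\sigma_vq^*_v$. Since $q$ is larger than $q^*$, the two must agree on the whole clock.

For $i\ne\ell$, arc (5a) is tight on $J$. Hence

$$q[g_i]\le q[h_i]=q^*[g_i],\qquad q[r_i]\le q[g_i]+1\le q^*[r_i].$$

For register $\ell$, one of (5a) and (5b) is tight on $J$, and so $q[g_\ell]\le q^*[g_\ell]$. There are now two cases.

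- If $\mu$ is constant on $J$, then $q[r_\ell]\le q[g_\ell]+1\le q^*[g_\ell]+1=q^*[r_\ell]$.
- If $\mu$ decreases strictly on $J$, then $G^*$ increases strictly. Thus $G=G^*$ and (9) is an equality on $J$. One of the arcs (5c), (5d) is then tight on $J$. It bounds $r_\ell$ by a vertex already treated, so again $q[r_\ell]\le q^*[r_\ell]$.

All vertices outside the clock have sign $1$, so $q$ is not larger than $q^*$, a contradiction. Lemma 3.2 now applies. The stopping arcs first become tight at time $T$, so $p(T)$ is an iterate.

(iii) *The end of the run.* When the clock has its position of time $T$, all stopping arcs are tight and every gate has a tight defining arc. As in (i), the largest solution of (3) then vanishes on the clock. By induction the clock never moves again.

At termination we have $p[r_1]\le H+3<T+H-1$, so (5d) is slack. The optimal solution found for $\lambda=0$ therefore does not use this column. Since $c^1-c^2$ is $\eta$ times the corresponding unit vector, this solution minimizes both objectives.

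An additional arc satisfied by $p$ keeps $q^*$ feasible and can only shrink the solution set of (3). Hence (i)–(iii) are unaffected. □

For fixed $F$ the instance has $\Theta(N)$ rows and columns. It is computable in time polynomial in $N$ and in the encoding length of rational $z_2,\dots,z_d$. As in Sect. 2, we can move the starting point to $0$, which makes the costs nonnegative. We can then clear denominators, since scaling all costs scales the iterates and preserves the sets $Q_s$.

## 4 Worst-Case Example and Complexity Results

We first apply Theorem 3.1 to the tent map.

**Theorem 4.1** *For every $N\ge1$ there is a feasible, nondegenerate biobjective linear program with the following properties.*

(i) *The matrix $A$ is a network matrix with $\Theta(N)$ rows and columns. The entries of $b$, $c^1$ and $c^2$ are nonnegative integers with $O(N)$ bits.*

(ii) *There is a single efficient point.*

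(iii) *Every leaf of the branching tree is an interval of length at most $2^{-2^N}$. In particular, there are at least $2^{2^N}$ leaves of positive length.*

*Proof* Take $d=1$ and $F(z)=\min\{2z,2-2z\}$. Properties (i) and (ii) follow from Sect. 3. In the coordinates used there, Lemma 3.3 and (6) give

$$p[r_L]=1+\eta F^R(\lambda)\qquad\text{at time }T. \tag{10}$$

Let $J$ be a leaf of positive length. At each iterate, $p[\tau_1]$ is an affine function on $J$ that is bounded above by $T$. If it equals $T$ at one interior point, it equals $T$ throughout $J$. Hence the iterate $p(T)$ has the same index for all interior points of $J$, and (10) is affine there.

The function $F^R$ has slopes alternating between $2^R$ and $-2^R$ on the $2^R$ consecutive intervals of length $2^{-R}$ in $[0,1]$. So $J$ has length at most $2^{-R}$, where $R=2^N$. The finitely many leaves cover $[0,1]$, which proves (iii). □

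Together with Lemma 2.1, this shows that the worst-case size of the tree is $2^{2^{\Theta(n)}}$. Individual branches are also expensive.

**Corollary 4.1** *In Theorem 4.1, the branch to every leaf of positive length contains a dual solution with a coefficient of $\Omega(2^N)$ bits. There are also nondegenerate single objective problems, with data as in Theorem 4.1*(i)*, for which an iterate has a denominator of $\Omega(2^N)$ bits.*

*Proof* The potential $p[r_L]$ is a sum of $K+2$ components of $u$. The factor used to clear denominators does not depend on $N$. The first claim follows because (10) has slope $\pm\eta2^R$. For the second, take $F(z)=z/2$ and $\lambda=1$, so that (10) equals $1+\eta2^{-R}$. □

An optional pruning step is suggested in [3]: weights in the convex hull of two finished sets with a common optimal solution may be skipped. Theorem 4.1 concerns the algorithm without this step. Under left-to-right depth-first search the step removes no interval of positive length, because the finished weights form an initial segment of $[0,1]$. Other search orders can benefit from it, and we do not claim the doubly exponential bound for them. Corollary 4.1 still applies to each branch that they follow to a leaf of positive length.

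We now consider the following decision problem.

> COLUMN ENTRY: Given a nondegenerate MOLP with nonnegative costs and a column $j$, does $j$ belong to the set $Q_s$ at some node of the branching tree?

**Theorem 4.2** COLUMN ENTRY *is EXPTIME-complete for $k=1$ and NEXPTIME-complete for every $k\ge2$, under polynomial time reductions. Hardness holds for feasible problems with a network matrix and a single efficient point.*

*Proof* (i) *Membership.* Nondegeneracy can be tested in exponential time. For $k=1$, the run itself takes exponential time by Lemma 2.1.

For $k\ge2$, guess sets $Q_0,\dots,Q_s$ with $s<2^n$ and $j\in Q_s$. For each $i<s$, choose a column $l\in Q_{i+1}$ with $a_l^Tw(Q_i)>0$, and reject if there is none. Use the ratio of this column in (1) to compute an affine function $u^{i+1}(\lambda)$. The guess describes a node if and only if some $\lambda\in\Lambda$ makes every $u^i(\lambda)$ dual feasible with tight set exactly $Q_i$. This is a system of linear equations and weak and strict inequalities of exponential encoding length. It can be tested in exponential time by linear programming.

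(ii) *A map that simulates a machine.* Fix a language in NEXPTIME. A tape can be represented by two stacks. Hence there is a deterministic machine with two binary stacks, reading one witness bit per step, with the following property. A word $\omega$ is in the language if and only if some witness leads to the accepting state in fewer than $2^N$ steps, where $N$ is polynomial in $|\omega|$. We may assume that every configuration has a successor and that the initial state is not accepting.

Encode the state by a unit vector. Following [14], encode a stack $\alpha_1\alpha_2\dots$, with top symbol $\alpha_1$, as $S=\sum_i(2\alpha_i+1)4^{-i}$. Let $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$. The indicators of an empty stack, of top symbol $0$ and of top symbol $1$ are

$$1-\operatorname{sat}(4S),\qquad\operatorname{sat}(4S)-\operatorname{sat}(4S-2),\qquad\operatorname{sat}(4S-2).$$

Pushing $\alpha$ gives $(S+2\alpha+1)/4$, and popping $\alpha$ gives $4S-2\alpha-1$.

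For a witness bit $\beta$, the indicator $\chi$ of a transition is the minimum of a state coordinate, two stack indicators, and either $\beta$ or $1-\beta$. Define each new coordinate as

$$\operatorname{sat}\big(\max\min\{\chi,\psi\}\big),$$

where the maximum is over all transitions and $\psi$ is the affine value that the transition assigns to this coordinate. The result always lies in $[0,1]$. It is the correct successor when the configuration is valid and $\beta\in\{0,1\}$.

We place three more coordinates in front of the configuration. They extract the witness, check that it is binary, and report acceptance:

$$\beta=\operatorname{sat}(3z_1-1),\qquad z_1'=3z_1-2\beta,\qquad z_2'=\min\{z_2,|2\beta-1|\},\qquad z_3'=\min\{z_2',z'_{\rm acc}\}.$$

Here $z'_{\rm acc}$ is the new coordinate of the accepting state. On the three thirds of $[0,1]$, the value $z_1'$ equals $3z_1$, $2-3z_1$ and $3z_1-2$, so it lies in $[0,1]$. We have thus defined a dyadic map $F$ that depends only on the machine.

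Start with $z_1=\lambda$, $z_2=1$, $z_3=0$ and the initial configuration for $\omega$. Then $F^\rho(z)_3=1$ if and only if the first $\rho$ values of $\beta$ are binary and bring the machine to the accepting state. Every witness $\beta_1\dots\beta_R$ is produced by all weights in the interval $\sum_{i\le R}2\beta_i3^{-i}+[0,3^{-R}]$. Therefore $\omega$ is in the language if and only if $F^\rho(z)_3=1$ for some $\lambda\in[0,1]$ and some $\rho<R$.

(iii) *The distinguished column.* Build the instance of Sect. 3 for $F$, $N$ and $z$. Choose $\ell>d$ with $\varphi(\ell)=3$, and let $j$ be the additional arc

$$p[g_\ell]\le H+\eta/2 .$$

By (8), the maximum of $p[g_\ell]$ in round $\rho$ is $H+\eta F^\rho(z)_3/2$. So the prescribed trajectory satisfies the new arc, and Theorem 3.1 applies. The arc is tight at some time in $[0,T]$ exactly when $F^\rho(z)_3=1$ for some $\rho<R$. After time $T$ it is slack, since $p[g_\ell]\le p[h_\ell]=0$. By Lemma 3.2, $j$ enters some $Q_s$ for some weight if and only if $\omega$ is in the language.

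This proves hardness for $k=2$. For $k>2$, repeat the objective $c^2$. For $k=1$, take a language in EXPTIME and a machine that ignores its witness, and fix $\lambda=0$. □

By the time hierarchy theorems (see, e.g., [17]), $\mathrm P\ne\mathrm{EXPTIME}$ and $\mathrm{NP}\ne\mathrm{NEXPTIME}$. Thus COLUMN ENTRY is not in P for one objective and not in NP for two, without any unproved assumption.

## 5 Special Cases

In Sect. 3, the artificial variable of $r_\ell$ vanishes and becomes positive again in every round. We now show that the second exponential disappears when artificial variables cannot return.

In the *discarding variant* of the algorithm, iteration $s$ selects an optimal solution $(x^s,y^s)$ of its restricted primal by a rule that depends only on $Q_0,\dots,Q_s$. Each $y_i$ with $y_i^s=0$ is then fixed at zero for the rest of the branch, and the constraint $w_i\le1$ is omitted from the later restricted duals.

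The solution $(x^s,y^s)$ remains feasible for the next restricted primal. The two stopping criteria remain valid, by complementary slackness and Farkas' lemma. As in Lemma 2.1, the optimal values decrease strictly. Each value is attained at a basis of $(A,I)$, so a run has at most $2^{m+n}$ iterates.

We say that $Ax=b$ is in *conservation form* if $A$ arises from the vertex-arc incidence matrix of a directed graph by deleting at most one row and multiplying some rows by $-1$.

**Theorem 5.1** *Let the MOLP be nondegenerate. Suppose that the discarding variant is used, or that the original algorithm is applied to constraints in conservation form. Then all functions $u^s(\lambda)$ have polynomial encoding length, and the tree has at most*

$$(2M+1)^{k-1},\qquad M=n+n^22^{m+n},$$

*leaves. In particular, it has $2^{O(k(m+n))}$ nodes.*

*Proof* (i) *Artificial variables do not return.* We claim that optimal solutions $(x^s,y^s)$ can be chosen, depending only on $Q_0,\dots,Q_s$, so that

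$$\operatorname{supp}y^{s+1}\subseteq\operatorname{supp}y^s. \tag{11}$$

For the discarding variant this holds by definition.

In conservation form, let $0$ be the vertex of the deleted row, or a new isolated vertex if no row was deleted. The artificial variables are flows on arcs incident with $0$. The difference between an optimal solution of $\mathrm{RP}(Q_{s+1})$ and $(x^s,y^s)$ is a circulation. Decompose it into simple cycles that agree with it in sign.

Each cycle contains at most two artificial arcs. Hence a cycle that increases some $y_i$ does not decrease $\mathbf 1^Ty$. Adding only the remaining cycles to $(x^s,y^s)$ gives an optimal solution with $y^{s+1}\le y^s$. This choice does not affect the run, because $w^{s+1}$ is unique.

(ii) *The iterates come from a short list.* Suppose that the run does not stop at $u^s$, and let $B$ be a basis contained in the support of $(x^s,y^s)$. By (11) and complementary slackness, $w_i^0=\dots=w_i^s=1$ for every artificial variable $y_i$ in $B$. Hence $(u^s,t_s)$ and $(u^{s+1},t_{s+1})$ both satisfy

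$$a_l^Tu=c_l(\lambda)\quad(x_l\text{ in }B),\qquad u_i=t\quad(y_i\text{ in }B). \tag{12}$$

These equations define a line in $(u,t)$-space. Its direction $(w_B,1)$ depends only on $B$, and $w_B=w^s$.

For any basis $B$ and any column $j$ with $a_j^Tw_B>0$, let $u_{B,j}(\lambda)$ be the $u$-part of the point on (12) at which column $j$ is tight. By Cramer's rule this is a linear function of $\lambda$ of polynomial encoding length. By (1), $u^{s+1}$ is one of these functions.

(iii) *Counting the leaves.* Consider the at most $M$ functions

$$c_l(\lambda),\qquad c_l(\lambda)-a_l^Tu_{B,j}(\lambda).$$

Suppose that each of them has the same sign at $\lambda$ as at $\lambda'$. Then the two runs have the same $Q_0$. Assume that they share $Q_0,\dots,Q_s$. Either both stop, or we may use the same basis $B$ for both.

Let $j$ attain the minimum in (1) for $\lambda$. Then $u_{B,j}(\lambda)$ is dual feasible, and by the signs so is $u_{B,j}(\lambda')$. Since $a_j^Tw_B>0$, the latter is the last feasible point on the line (12) for $\lambda'$. It is therefore the next iterate for $\lambda'$, and the signs show that $Q_{s+1}$ is the same for both weights.

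Thus the sign pattern determines the leaf. On a space of dimension $k-1$, $M$ affine functions have at most $\sum_{i<k}2^i\binom Mi\le(2M+1)^{k-1}$ sign patterns (see, e.g., [18]). □

The bound for conservation form extends to degenerate problems, including the assignment problem, if the restricted duals are solved by the lexicographic rule. This rule selects the directions belonging to the nondegenerate right-hand side $b+(\varepsilon,\dots,\varepsilon^m)^T$ for small $\varepsilon>0$. The resulting tree is a subtree of the tree of the perturbed problem, and Theorem 5.1 does not require that problem to be feasible.

**Corollary 5.1** *Each problem of Theorem 4.1 can be rewritten by invertible row operations, with the same feasible set and objectives, so that the tree of the original algorithm has $2^{O(N)}$ nodes.*

*Proof* Keep the vertices, signs, arcs and costs, but make $0$ the parent of every vertex. This is an invertible linear change of the dual variables, which preserves (2), and hence an invertible transformation of the rows of $Ax=b$. The new system is in conservation form. It is nondegenerate by Lemma 3.1, so Theorem 5.1 applies. □

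## 6 Concluding Remarks

The size of the branching tree is not explained by the size of the efficient set, nor even by the number of bases. Total unimodularity does not prevent doubly exponential growth. By Corollary 5.1, the same minimum cost flow problem can give a singly or a doubly exponential tree, according to whether its constraints are written for the vertices or for the fundamental cuts of a spanning tree.

For implementations, Theorem 5.1 suggests discarding artificial variables as soon as they vanish. The restricted problems still have coefficients independent of $\lambda$, which is the main attraction of the algorithm in [3], and exact arithmetic then involves only numbers of polynomial length.

Our examples have exponentially large right-hand sides. For nondegenerate totally unimodular problems with integer $b$ this is unavoidable, because the values of the restricted primals are strictly decreasing integers between $0$ and $\mathbf 1^Tb$. The examples also use precisely chosen costs. We have not determined whether the doubly exponential growth persists under small random perturbations of these costs.
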